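# Exact Asymptotics and Sharp Limits of Knowledge Distillation in the Gaussian Mixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saglietti and Zdeborová used the replica method to predict the test error of a sparse logistic student distilled from a dense teacher on a high-dimensional two-cluster mixture. We prove their formula and show that its fixed-point equations have a unique solution. The theorem covers learned biases, non-Gaussian noise, and an unregularized student on both sides of the interpolation threshold. We then determine the best performance of tuned distillation on unbalanced clusters, to leading order in the inverse sample ratio. A ridge-trained teacher closes none of the gap between tuned logistic regression and the Bayes error. A calibrated Bayes-optimal teacher closes an explicit fraction of it, which decreases as the teacher gets stronger, and pure distillation from this teacher is harmful beyond a sharp threshold. Finally, we compute the interpolation peak and show that it reaches chance level for every positive teacher penalty.

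## I. Introduction

In knowledge distillation (KD) a small model is trained on the outputs of a larger one [2]. The two models usually see the same inputs, so each of the student's targets depends on the whole training set. This dependence makes KD hard to analyze even for linear classifiers.

Saglietti and Zdeborová [1] treated it with a Franz–Parisi replica computation in the Gaussian mixture model of [3]. Their main result is a non-rigorous formula for the test error of a student that uses only a fraction of the teacher's features. Evaluating it numerically, they found that a ridge-trained teacher does no better than tuning the student's own penalty, that a Bayes-optimal teacher nearly closes the gap to the Bayes error, and that an unregularized student has an interpolation peak. For the Bayes-optimal teacher they substituted a proxy independent of the training noise.

The closest rigorous result is due to Cui and Lu [4]. They characterize two successive convex fits on the same Gaussian mixture, for general smooth losses and with an error rate. Their theorem needs a ridge penalty at both stages, has no bias terms, uses the same features twice, and does not assert uniqueness of the solution. Celentano, Cheng, Pananjady and Verchand [5] give a general state evolution for sequences of convex–concave problems on centered Gaussian data. A conditional Gordon inequality for two regressions appeared earlier in [6]. Distillation with the square loss is analyzed in [7, 8], multi-stage self-distillation is treated by replicas in [9], and a single logistic fit with an intercept is treated in [10]. None of these theorems covers a logistic student that is regularized only through its teacher, which is the central case of [1].

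### A. Main contributions

- **The formula holds, also without a student penalty (Theorem 1).** We prove existence, uniqueness and convergence, with learned biases, mismatched supports and sub-Gaussian noise. We also solve the model for the actual Bayes-optimal teacher, not only for its proxy.
- **The optimum of tuned distillation is explicit at large sample ratios (Theorem 2).** It confirms the first observation of [1] at leading order. It also shows that a Bayes-optimal teacher cannot close the gap and can be worse than no teacher. The proxy gives a different answer, and its student can even beat the Bayes bound.
- **The interpolation peak is computed exactly (Theorem 3).** The test error tends to $1/2$, with the same square-root expansion on both sides.

That a stronger teacher can give a weaker student has been observed in experiments [11] and in linear regression with privileged features [12]. Variance reduction by Bayes probabilities is studied in [13]. Theorem 2 gives an exact law for these effects in the model of [1], in the spirit of Efron's efficiency comparison [14].

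Section II introduces the method and Section III the model. Section IV states the asymptotic formula, and Sections V and VI give its consequences. The proofs are in the appendices.

## II. An operator framework to analyze knowledge distillation

Let $Z$ be an $M\times N$ matrix with i.i.d. entries from a fixed sub-Gaussian law of mean zero and variance one. Let $M/N\to\alpha\in(0,\infty)$, and put $W=Z/\sqrt N$ and $\varepsilon=\alpha^{-1/2}$. We view a vector as a random variable under the uniform measure on its coordinates. Thus $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are coordinate averages, and the adjoint of $W$ is $W^*=(N/M)W^\top$.

We use four independent side vectors, independent of $Z$:

- a signal $u$ with i.i.d. $\mathcal N(0,a)$ entries, and a noise $n$ with i.i.d. $\mathcal N(0,1)$ entries;
- a mask $A_i=\mathbf 1\{i\le\eta N\}$;
- i.i.d. signs $s_\mu$ with $\mathbb P(s_\mu=1)=\rho\in(0,1)$.

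Our method replaces $W$ by a fixed bounded operator. Let the probability space $\Omega_w$ be generated by independent variables $u\sim\mathcal N(0,a)$, $A\sim\mathrm{Bernoulli}(\eta)$ and standard normals $n,\xi_1,\xi_2,\dots$. Let $\Omega_d$ be generated by a sign $s$ and independent standard normals $g_1,g_2,\dots$. Each space also carries a spare sequence of standard normals. Choose *any* linear isometries
$$g:L^2(\Omega_w)\to\overline{\mathrm{span}}\{g_i\},\qquad \xi:L^2(\Omega_d)\to\overline{\mathrm{span}}\{\xi_i\},$$
and define the limit operators
$$W=g+\varepsilon\xi^*,\qquad W^*=g^*+\varepsilon\xi. \tag{1}$$

A *program* starts from the side vectors and performs finitely many steps. Each step applies $W$, applies $W^*$, or applies a coordinatewise map to earlier vectors on one side. The map may depend on $s$ or $A$ and must be Lipschitz in its other arguments.

**Lemma 1.** *On each side, the joint empirical law of the vectors of a program converges in probability, in Wasserstein-2 distance, to the joint law obtained by running the program with (1).*

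This restates the state evolution theorem of Wang, Zhong and Fan [15]. The two terms in (1) are the Gaussian and Onsager parts familiar from tensor programs [16]. The freedom to choose $g$ is what we exploit. We solve the replica equations first, and then choose $g$ so that their solution is an exact minimizer of the limit problem. To solve the equations we use an infinite-dimensional convex program, an idea from [5, 17, 18]. Ours has the form of the conditional auxiliary problem of [6].

## III. Gaussian Mixture Model

The inputs are $x^\mu=s_\mu v/\sqrt N+\sqrt\Delta\,z^\mu$, where $z^\mu$ is a row of $Z$, and the labels are $y=(1+s)/2$. We take $a=1/\Delta$ and $v=\sqrt\Delta\,u$. Gaussian $Z$ gives the model of [1].

After multiplying the weights of [1] by $\sqrt\Delta$, the training logits of a classifier $(w,b)$ are $Xw+b$, where $Xw=s\langle u,w\rangle+Ww$. In the limit this reads
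$$X=g+J^*,\qquad X^*=g^*+J,\qquad Jr=u\,\mathbb E[sr]+\varepsilon\xi(r). \tag{2}$$
We write $\sigma$ for the sigmoid, $\ell(p,h)=\log(1+e^h)-ph$ for the cross-entropy, and $L=\log(\rho/(1-\rho))$.

### A. Teachers and student

A teacher $(\tilde w,\tilde b)$ produces logits $t=X\tilde w+\tilde b$. We consider three teachers.

- The **ridge teacher** minimizes $\mathbb E\,\ell(y,X\tilde w+\tilde b)+\frac{\tilde\kappa}2\|\tilde w\|^2$, with $\tilde\kappa>0$.
- The **Hebbian teacher** has $\tilde w=kX^*s$, with constants $k>0$ and $\tilde b$.
- The **proxy teacher** of [1] has $\tilde w=k(u+\varepsilon n)$, with constants $k>0$ and $\tilde b$.

For Gaussian noise, the Hebbian teacher is Bayes-optimal when $\tilde b/k=L(1+\Delta/\alpha)/2$ [3]. The scale used in [1] is $k=\Delta$. We call the choice $k=2\alpha/(\alpha+\Delta)$, $\tilde b=L$ *calibrated*, because its outputs on test points are then the limiting posterior probabilities.

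Fix $0<\eta<1$ and a mixing parameter $\chi\in[0,1]$. The student minimizes
$$F(w,b)=\mathbb E\,\ell(p,Xw+b)+\frac\kappa2\|w\|^2,\qquad p=(1-\chi)y+\chi\sigma(t), \tag{3}$$
over $b\in\mathbb R$ and $w=Aw$. In the notation of [1], $\kappa=\lambda/(\alpha\Delta)$. We put $\gamma=\eta/\alpha$. If $\kappa=0$ and $\gamma>1$, we select the minimizer with the smallest $\|w\|$.

### B. The Bayes benchmark

With $\Phi$ the standard normal distribution function, define
$$\mathcal E(R,x)=\rho\,\Phi(-R-x)+(1-\rho)\,\Phi(-R+x).$$
For $R>0$ the minimum over $x$ is attained only at $x=L/(2R)$. Its value $\mathcal E_*(R)$ is smooth, with $\mathcal E_*'<0$. Put $R_0=\sqrt{\eta a}$ and
$$\mathcal E_{\rm BO}(\alpha)=\mathcal E_*\big(R_0/\sqrt{1+\Delta/\alpha}\big),\qquad \mathcal E_\infty=\mathcal E_*(R_0).$$
For Gaussian noise, $\mathcal E_{\rm BO}(\alpha)$ is the Bayes error on the student's features [1, 3].

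## IV. Knowledge Distillation in the Gaussian Mixture Model

Let $(\tilde G,G)$ be a centered Gaussian pair, independent of $s$, with variances $\tilde q,q$ and covariance $S$. Each teacher is described by a function $\tilde\varphi(s,\tilde G)$ through
$$t=\tilde m s+\tilde b+\tilde G+\tilde\varphi/\alpha. \tag{4}$$
The Hebbian and proxy teachers both have $\tilde m=ka$ and $\tilde q=k^2(a+1/\alpha)$. They differ in that $\tilde\varphi=ks$ for the first and $\tilde\varphi=0$ for the second.

For the ridge teacher, $\tilde\varphi$ is defined by (4) and $\tilde D\tilde\varphi=y-\sigma(t)$. Its parameters, with $\tilde D,\tilde q>0$, solve the equations of [3]:
$$\mathbb E\tilde\varphi=0,\quad \tilde D(1+\mathbb E\tilde\varphi')=\tilde\kappa,\quad \tilde m=a\,\mathbb E[s\tilde\varphi],\quad \tilde q=a(\mathbb E[s\tilde\varphi])^2+\mathbb E\tilde\varphi^2/\alpha. \tag{5}$$
Here $\tilde\varphi'=\partial_{\tilde G}\tilde\varphi$. For all three teachers, $t$ is strictly increasing in $\tilde G$ and $1+\mathbb E\tilde\varphi'>0$.

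The student has six order parameters $(m,q,S,b,D,K)$. Define functions $h,\psi$ of $(s,\tilde G,G)$ by
$$h=ms+b+G+\gamma(\psi+K\tilde\varphi),\qquad D\psi=p-\sigma(h). \tag{6}$$
For $D>0$ they are uniquely determined, by monotonicity of $\sigma$. For $D=0$ and $\chi>0$ we have $h=\bar t$, where $\bar t:=\sigma^{-1}(p)$. In both cases they have bounded derivatives in $(\tilde G,G)$. The fixed-point equations are
$$\mathbb E\psi=0,\qquad K=\mathbb E\,\partial_{\tilde G}\psi,\qquad D\,(1+\mathbb E\,\partial_G\psi)=\kappa, \tag{7a}$$
$$m=\eta\big(a\,\mathbb E[s\psi]+K\tilde m\big),\qquad S=\eta\big(\tilde m\,\mathbb E[s\psi]+\mathbb E[\psi\tilde\varphi]/\alpha+K\tilde q\big), \tag{7b}$$
$$q=\eta\big(a(\mathbb E[s\psi])^2+\mathbb E\psi^2/\alpha\big)+2KS-\eta K^2\tilde q. \tag{7c}$$

**Theorem 1.** *System (5) has a unique solution. Take any of the three teachers, and suppose either that $\kappa>0$, or that $\kappa=0$, $\chi>0$ and $\alpha\ne\eta$.*

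1. *System (7) has exactly one solution with $D\ge0$ and $q\tilde q>S^2$. It has $D=0$ precisely when $\kappa=0$ and $\alpha<\eta$.*
2. *With probability tending to one, the student $(w_N,b_N)$ exists and is unique. In probability,*
$$\big(\langle u,w_N\rangle,\ \|w_N\|^2,\ \langle w_N,\tilde w_N\rangle,\ b_N\big)\to(m,q,S,b).$$
3. *In probability, the test error converges to $\mathcal E(m/\sqrt q,\,b/\sqrt q)$, and the joint empirical law of the signs and the two training logits converges in Wasserstein-2 distance to the law of $(s,t,h)$.*

For the ridge teacher and $D>0$, system (7) is the saddle-point condition of the free entropy in [1], with the loss normalized as in (3). Our $q,S$ are $\Delta$ times theirs, and the other variables correspond as follows:
$$\lambda+\delta\hat q=\alpha\Delta D,\quad \delta\hat S=\alpha\Delta DK,\quad \delta q=\frac{\gamma}{\Delta D},\quad \delta S=\frac{\gamma K}{\Delta\tilde D},$$
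$$\hat m=\alpha D\,\mathbb E[s\psi],\quad \hat q=\alpha\Delta D^2\,\mathbb E\psi^2,\quad \hat S=\alpha\Delta D\tilde D\,\mathbb E[\psi\tilde\varphi].$$

## V. Main Results

### A. What the student inherits

The ridge teacher satisfies $X^*(y-\sigma(t))=\tilde\kappa\tilde w$ and $\mathbb E[y-\sigma(t)]=0$. Since $\ell$ is affine in its target, we obtain, at every $N$ and in the limit,
$$F(w,b)=\mathbb E\,\ell(y,Xw+b)+\frac\kappa2\|w\|^2+\chi\tilde\kappa\langle\tilde w,w\rangle. \tag{8}$$
A population version of this moment matching appears in [19]. The inherited regularization is therefore a linear penalty. Comparing the teacher with the zero classifier gives $\|\tilde\kappa\tilde w\|\le\sqrt{2\tilde\kappa\log2}$. So the penalty vanishes with $\tilde\kappa$, whether or not the data are separable.

For this teacher, $\varphi=\psi+K\tilde\varphi$ is centered, and (5) and (7) give $m=\eta a\,\mathbb E[s\varphi]$ and $q=\eta(a(\mathbb E[s\varphi])^2+\mathbb E\varphi^2/\alpha)$. By Cauchy–Schwarz, $(\mathbb E[s\varphi])^2\le4\rho(1-\rho)\mathbb E\varphi^2$. Hence at every $\alpha$, and for all hyperparameters in Theorem 1, the student's error is at least $\mathcal E_{\rm BO}(4\rho(1-\rho)\alpha)$.

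### B. Sharp limits of KD

Let $\mathcal M(x)$ be the minimum mean squared error for estimating $s$ from $\sqrt x\,s+\mathcal N(0,1)$. It decreases strictly from $4\rho(1-\rho)$ to $0$. The values for the student's and the teacher's features are
$$\mathcal M_S=\mathcal M(\eta/\Delta),\qquad \mathcal M_T=\mathcal M(1/\Delta),\qquad 0<\mathcal M_T<\mathcal M_S<1.$$
For each type of teacher, let $\mathcal E_{\rm opt}(\alpha,\chi)$ be the infimum of the limiting test error over all penalties allowed in Theorem 1. For the ridge teacher this includes $\tilde\kappa$.

**Theorem 2.** *Let $\rho\ne1/2$, and let the Hebbian and proxy teachers be calibrated. Uniformly in $\chi\in[0,1]$,*
$$\lim_{\alpha\to\infty}\frac{\mathcal E_{\rm opt}(\alpha,\chi)-\mathcal E_\infty}{\mathcal E_{\rm BO}(\alpha)-\mathcal E_\infty}=V(\chi),$$
*where*
$$V_{\rm ridge}(\chi)=\frac1{\mathcal M_S},$$
$$V_{\rm Hebb}(\chi)=\frac{\mathcal M_S-2\chi\mathcal M_T(1-\mathcal M_S)+\chi^2\mathcal M_T(1-\mathcal M_T)}{\mathcal M_S^2},$$
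$$V_{\rm proxy}(\chi)=\frac{\mathcal M_S-2\chi\mathcal M_T+\chi^2\mathcal M_T(1+\mathcal M_T)}{\mathcal M_S^2}.$$

The value $V=1$ is Bayes-optimal, and $\chi=0$ is tuned logistic regression on the labels. Thus tuning $\tilde\kappa$, $\kappa$ and $\chi$ together gains nothing at leading order over tuning $\kappa$ alone.

### C. The value of a Bayes-optimal teacher

Minimizing $V_{\rm Hebb}$ gives the best mixing parameter and the fraction of the gap that it closes:
$$\chi^*=\frac{1-\mathcal M_S}{1-\mathcal M_T},\qquad
\frac{V_{\rm Hebb}(0)-V_{\rm Hebb}(\chi^*)}{V_{\rm Hebb}(0)-1}=\frac{\mathcal M_T(1-\mathcal M_S)}{\mathcal M_S(1-\mathcal M_T)}. \tag{9}$$
Both numbers lie strictly between $0$ and $1$. Three conclusions follow for large $\alpha$.

*A stronger teacher helps less.* Keep the student's signal-to-noise ratio $\eta/\Delta$ fixed and let the teacher's ratio $1/\Delta$ grow. The fraction in (9) then decreases to zero.

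*Pure distillation can be harmful.* Even with the best $\kappa$, the choice $\chi=1$ is worse than training on the labels if
$$1-\mathcal M_T>2(1-\mathcal M_S),$$
and better if the reverse strict inequality holds. The harmful case occurs, for instance, at $\rho=0.2$ when $\Delta$ and $\eta/\Delta$ are both small.

*The proxy overstates the gain.* We have $V_{\rm proxy}(\chi)<V_{\rm Hebb}(\chi)$ for every $\chi\in(0,1]$. Moreover $V_{\rm proxy}(1)<1$ exactly when $\mathcal M_S+\mathcal M_T>1$, for instance at $\rho=0.2$ and large $\Delta$. The proxy's student then beats the Bayes bound. This is possible because the proxy is a second, independent observation of the signal.

## VI. Double descent in the KD framework

Set $\kappa=0$ and fix $\chi>0$. Take a ridge teacher with fixed $\tilde\kappa>0$, or a Hebbian or proxy teacher with $k,\tilde b$ continuous in $\alpha$.

**Theorem 3.** *There are constants $m_*$, $b_*$ and $T_*>0$ such that, as $\alpha\to\eta$ from either side,*
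$$(m,b)\to(m_*,b_*),\qquad |\alpha-\eta|\,q\to\eta T_*^2,$$
*and the limiting test error equals*
$$\frac12-\frac{m_*+(2\rho-1)b_*}{T_*\sqrt{2\pi\eta}}\sqrt{|\alpha-\eta|}+o\big(\sqrt{|\alpha-\eta|}\big).$$

The constants are obtained from four linear equations (Appendix C). No teacher penalty removes the peak or lowers its limiting height. For $\rho\neq1/2$, an unregularized student near $\alpha=\eta$ is worse than the constant majority classifier.

## VII. Conclusions

The replica description of distillation in [1] is exact, including for an unregularized student, and does not depend on Gaussianity of the noise. Its consequences are less favorable to strong teachers than the proxy calculation suggested.

Theorem 1 gives no rate in $N$, and it leaves out unregularized fits to hard labels. Theorem 2 concerns the leading order in $1/\alpha$, at unit distillation temperature and with calibrated Bayes outputs. It does not exclude lower-order gains from a ridge teacher, or gains from tuning the temperature or the teacher's scale.

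## Appendix A: Proof of the asymptotic formula

Write $\theta=(w,b)$ and $r=p-\sigma(h)$, with $h=Xw+b$. Then
$$\nabla F(\theta)=(\kappa w-AX^*r,\ -\mathbb Er).$$
The argument is applied first to the ridge teacher and then to the student. We write it for the student. For the teacher, take $A\equiv1$, $\eta=1$, $p=y$ and $\kappa=\tilde\kappa$, use $g_1$ in place of $g_2$, and delete every term that refers to a previous teacher.

### 1. Proof of Lemma 1

We use [15, Theorem 2.21], in the following normalization. Consider the iteration
$$\hat x_i=W^*r_i-\sum_{l<i}\mathbb E[\partial_lr_i]\,w_l,\qquad w_i=w_i(\hat x_1,\dots,\hat x_i),$$
$$\hat z_i=Ww_i-\frac1\alpha\sum_{l\le i}\mathbb E[\partial_lw_i]\,r_l,\qquad r_{i+1}=r_{i+1}(\hat z_1,\dots,\hat z_i).$$
The initial vector $r_1$ and the functions may depend on side vectors independent of $W$. The empirical laws of the side vectors must converge almost surely, in every Wasserstein distance, to laws with exponential moments. The functions must be continuous, of polynomial growth, and Lipschitz in the displayed arguments.

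The coefficients are computed under the following limit law: $(\hat x_i)$ and $(\hat z_i)$ are centered Gaussian, independent of the side variables, with covariances $\mathbb E[r_ir_l]/\alpha$ and $\mathbb E[w_iw_l]$. The theorem states that if these covariance matrices are nonsingular and $\|W\|$ is almost surely bounded, then the joint empirical laws converge almost surely to this law in Wasserstein-2 distance. The norm condition holds for sub-Gaussian entries.

Every program takes this form once we insert dummy multiplications and absorb the correction terms into the coordinatewise maps. The limit law is realized by $\hat x_i=\varepsilon\xi(r_i)$ and $\hat z_i=g(w_i)$. Gaussian integration by parts shows that the two correction terms are $g^*r_i$ and $\varepsilon\xi^*w_i$. This gives (1).

To remove the nonsingularity condition, add $\varsigma$ times a fresh spare Gaussian vector before each multiplication. Both versions of $W$ are bounded and all maps are Lipschitz, so every output changes by $O(\varsigma)$, at finite $N$ and in the limit. Let $\varsigma\to0$. ∎

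### 2. Local strong convexity

At finite $N$ or in the limit, consider the following condition, with $c,\delta>0$:
$$\kappa\|w\|^2+\|\mathbf 1_B(Xw+b)\|^2\ge c\|\theta\|^2\quad\text{for all $w=Aw$, all $b$, and all sets $B$ of measure}\ge1-\delta. \tag{10}$$
If $\kappa>0$, it follows from the boundedness of $X$.

**Lemma 2.** *Assume (10). If $\theta$ lies in a fixed ball and $\|\nabla F(\theta)\|$ is small enough, then $F$ has a unique minimizer, at distance $O(\|\nabla F(\theta)\|)$ from $\theta$. The constants depend only on the radius, $c$, $\delta$ and $\|X\|$. If $F$ has a minimizer, gradient descent with a small fixed step converges to it.*

*Proof.* On a ball we have $\|h\|\le C$, so $B=\{|h|\le C/\sqrt\delta\}$ has measure at least $1-\delta$. The second derivative of $F$ in a direction $\theta'$ is
$$\mathbb E[\sigma'(h)(Xw'+b')^2]+\kappa\|w'\|^2\ge c\,\sigma'(C/\sqrt\delta)\|\theta'\|^2.$$
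Thus $F$ is strongly convex on each ball, which gives the first claim. The gradient is Lipschitz, so descent with a small step never increases the distance to the minimizer. The iterates stay in a ball and therefore converge. ∎

**Lemma 3.** *On $\Omega_d$, let $h=ms+b+G+e$, where $G\sim\mathcal N(0,R^2)$ is independent of $s$, $|m|\le\sqrt aR$ and $\|e\|\le\sqrt\gamma R$.*

*(a) If $\gamma\le\gamma_0<1$, there are $c,\delta>0$, depending only on $\gamma_0$ and $\rho$, such that $\|\mathbf 1_Bh\|\ge c(R+|b|)$ whenever $\mathbb P(B)\ge1-\delta$.*

*(b) Suppose that $\kappa>0$ and $0<\mathbb Ep<1$, or that $\gamma<1$ and $0<p<1$ almost surely. Then $\mathbb E\,\ell(p,h)+\kappa R^2/2\to\infty$ as $R+|b|\to\infty$.*

*Proof.* Put $Y=ms+b+G$. We have $\|Y\|\ge R$, $\|Y\|\ge c(R+|m|+|b|)$ and $\|Y\|_4\le C\|Y\|$. By Hölder's inequality,
$$\|\mathbf 1_Bh\|\ge(1-C\delta^{1/4}-\sqrt\gamma)\|Y\|.$$
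This proves (a).

For (b), use $\ell(p,h)\ge\min(p,1-p)|h|$. In the first case, $\mathbb E\,\ell(p,h)\ge\ell(\mathbb Ep,b)-CR\ge c|b|-CR$, which suffices. In the second case, (a) implies that $|h|>c(R+|b|)/2$ with probability at least $\delta$. Choose $p_0>0$ with $\mathbb P(\min(p,1-p)<p_0)\le\delta/2$. Then $\mathbb E\,\ell(p,h)\ge p_0c\delta(R+|b|)/4$. ∎

Since $\|A\xi(f)\|=\sqrt\eta\|f\|$, we have $\|\varepsilon\xi^*w\|\le\sqrt\gamma\|w\|$ whenever $w=Aw$. So Lemma 3 applies to $h=Xw+b$ with $R=\|w\|$.

**Lemma 4.** *If $\gamma<1$, then (10) holds with $\kappa=0$. If $\gamma>1$, then $\|AX^*f\|\ge c\|f\|$ for all $f$. Both statements hold in the limit, and at finite $N$ with probability tending to one.*

*Proof.* In the limit, the first statement is Lemma 3(a). The second follows from $\|AJf\|\ge\sqrt\gamma\|f\|$ and $\|g^*\|\le1$.

At finite $N$ we use [20, Theorem 1]. Fix a non-degenerate entry law and a ratio $\varrho>1$. There are $c_1,c_2>0$ such that, for large $d_1\ge\varrho d_2$, an i.i.d. $d_1\times d_2$ matrix plus any deterministic matrix has smallest singular value above $c_1\sqrt{d_1}$, except with probability $e^{-c_2d_1}$.

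Condition on $s$ and $u$. Let $Y$ consist of the first $\lfloor\eta N\rfloor$ columns of $Z+su^\top/\sqrt N$. Applying the theorem to $Y^\top$ proves the second statement.

For the first, append to $Y$ the column $z'+N\mathbf 1$, where $z'$ is an independent noise column. Apply the theorem to each set $B$ of at least $(1-\delta)M$ rows. For small $\delta$, the aspect ratio stays above a fixed $\varrho>1$, and the number of such sets is small enough for a union bound. Testing on the vector $(w/\sqrt N,\,b/N)$ gives
$$\|\mathbf 1_B(Xw+b)\|\ge c\|w\|-C|b|/N.$$
We also have $\sqrt{1-\delta}\,|b|\le\|\mathbf 1_B(Xw+b)\|+\|X\|\|w\|$. Together these give (10). ∎

### 3. Passing to the limit problem

Write $f_N\leadsto f$ if, for every tolerance, some program has an output within that tolerance of $f$ in the limit, and within that tolerance of $f_N$ with probability tending to one. By Lemma 1, this relation implies convergence of joint empirical laws and of inner products. It is preserved by the allowed coordinatewise maps, by averaging, and by $X$ and $X^*$.

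**Proposition 5.** *Fix any isometries $g,\xi$. Under the hypotheses of Theorem 1, the limit problem (3) has a unique solution $\theta$, and $\theta_N\leadsto\theta$.*

*Proof.* We have $t_N\leadsto t$. This is immediate for the Hebbian and proxy teachers, and for the ridge teacher it is this proposition applied at the teacher stage. Hence $p_N\leadsto p$.

Suppose $\kappa>0$ or $\gamma<1$. The limit objective is convex, continuous and, by Lemma 3(b), coercive. So it has a minimizer $\theta$. By Lemmas 2 and 4, the gradient descent iterates $\theta^i$ started at zero converge to $\theta$. For fixed $i$, the finite-$N$ iterates satisfy $\theta_N^i\leadsto\theta^i$, and $\|\nabla F_N(\theta_N^i)\|\to\|\nabla F(\theta^i)\|$ in probability. For large $i$, Lemma 2 shows that $\theta_N$ exists and is unique with probability tending to one, and that
$$\|\theta_N-\theta_N^i\|\le C\|\nabla F(\theta^i)\|+o_{\mathbb P}(1).$$
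Now let $i\to\infty$.

Suppose $\kappa=0$ and $\gamma>1$. For each value of $s$, the map $t\mapsto\bar t$ is 1-Lipschitz, because $p(1-p)\ge\chi\sigma'(t)$. So $\bar t_N\leadsto\bar t$. By Lemma 4, the minimizers of $F$ are the solutions of $Xw+b=\bar t$. Let $\Pi$ subtract the mean. The solution of least norm is $w=AX^*f$, where $f$ is centered and $\Pi XAX^*f=\Pi\bar t$. On centered vectors, the operator $\Pi XAX^*$ is bounded above and below by positive constants. The iteration
$$f\mapsto f+\varsigma\,(\Pi\bar t-\Pi XAX^*f)$$
therefore converges geometrically for a small fixed $\varsigma$, uniformly in $N$ and in the limit. The claim follows. ∎

### 4. A solution of the equations is the minimizer

Fix $\xi$ and realize $\tilde G=\sqrt{\tilde q}\,g_1$. Put $\tilde w=J\tilde\varphi$ for the ridge and Hebbian teachers, and $\tilde w=k(u+\varepsilon n)$ for the proxy. For any $g$ with $g(\tilde w)=\tilde G$, this is the limit teacher, and its logit is (4). For the ridge teacher, this is the present step at the teacher stage. In every case $\tilde w$ is independent of $A$, and $\xi^*\tilde w=\varepsilon\tilde\varphi$.

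Given a solution of (7), put
$$\beta=S/\tilde q,\qquad \tau=\sqrt{q-S^2/\tilde q},\qquad G=\beta\tilde G+\tau g_2,\qquad w=A(J\psi+K\tilde w).$$
Equations (7b) and (7c) say exactly that $\langle u,w\rangle=m$, $\langle w,\tilde w\rangle=S$ and $\|w\|^2=q$. So $(\tilde w,w)$ and $(\tilde G,G)$ have the same Gram matrix. We can therefore choose the isometry $g$ so that $g(\tilde w)=\tilde G$ and $g(w)=G$. With this choice, (2) and (6) give
$$Xw+b=G+ms+\gamma(\psi+K\tilde\varphi)+b=h.$$
Let $j=\mathbb E\,\partial_G\psi$. Integration by parts gives $g^*\psi=jw+K\tilde w$, and hence
$$AX^*\psi=(1+j)\,w. \tag{11}$$
If $D>0$, multiplying (11) by $D$ gives $AX^*r=\kappa w$. Also $\mathbb Er=0$, so $(w,b)$ minimizes $F$.

If $D=0$ and $\gamma>1$, then $h=\bar t$ and $j=-1/\gamma$. By (11), $w$ is the image under $AX^*$ of a centered variable. It is therefore the interpolant of least norm. The case $D=0$, $\gamma<1$ is excluded in Section 6 below.

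Proposition 5 now gives the convergence of the overlaps, the bias and the empirical laws. Wasserstein-2 convergence implies $\max_i w_{N,i}^2/N\to0$ in probability. By Lindeberg's theorem, the test logit converges in law to $ms+b+G$. Since $q>0$, the test error converges as stated.

In particular, all solutions of (7) have the same $(m,q,S,b)$.

### 5. Existence and uniqueness when $\kappa>0$ or $\gamma<1$

For $w=Aw$ and $\tau,b\in\mathbb R$, put
$$\beta=\langle w,\tilde w\rangle/\tilde q,\qquad h=J^*w+\beta\tilde G+\tau g_2+b.$$
Consider the convex program
$$\text{minimize}\quad \mathbb E\,\ell(p,h)+\frac\kappa2(\beta^2\tilde q+\tau^2)\quad\text{subject to}\quad\|w-\beta\tilde w\|\le\tau. \tag{12}$$
On the feasible set, $R^2:=\beta^2\tilde q+\tau^2\ge\|w\|^2$. By Lemma 3(b), a minimizer exists. Restricting the norm to $\{A=0\}$ gives
$$\tau^2\ge(1-\eta)\beta^2\tilde q. \tag{13}$$
In particular, $\tau=0$ forces $\beta=0$, $w=0$ and $h=b$.

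Slater's condition holds, so there is a multiplier $\nu\ge0$. With $r=p-\sigma(h)$, stationarity in $b$ and $\tau$ gives
$$\mathbb Er=0,\qquad \nu=\kappa\tau-\mathbb E[rg_2].$$

*The multiplier is positive.* Suppose $\nu=0$. Stationarity in $w$ gives $A(Jr+c\tilde w)=0$, where $c=\mathbb E[r\tilde G]/\tilde q-\kappa\beta$. Applying $\xi^*$ yields $r=-c\tilde\varphi$. Thus $\mathbb E[rg_2]=0$, so $\kappa\tau=0$, and then $\kappa\beta=0$ by (13). It follows that $c=-c\,\mathbb E\tilde\varphi'$. Since $1+\mathbb E\tilde\varphi'>0$, we get $c=0$ and $r=0$.

For binary targets, and so at the teacher stage, $r=0$ is already impossible. Otherwise $h=\bar t$ is a nonconstant function of $(s,\tilde G)$. Then $\tau>0$, so $\kappa=0$ and $\gamma<1$. Since $\tilde w\perp A\xi(g_2)$,
$$0=\mathbb E[hg_2]=\tau+\varepsilon\langle w-\beta\tilde w,A\xi(g_2)\rangle\ge(1-\sqrt\gamma)\tau>0.$$
This is a contradiction.

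*The minimizer solves (7).* If $\tau=0$, then $r$ is independent of $g_2$ and $\nu=0$. So $\tau>0$, and the constraint is active. Put $D=\nu/\tau>0$. Stationarity in $w$ and $\tau$ reads
$$Dw=A(Jr+DK\tilde w),\qquad DK:=\frac{\mathbb E[r\tilde G]}{\tilde q}+(D-\kappa)\beta,\qquad D=\kappa-\frac{\mathbb E[rg_2]}{\tau}. \tag{14}$$
Set $\psi=r/D$, $G=\beta\tilde G+\tau g_2$, $m=\langle u,w\rangle$, $S=\beta\tilde q$ and $q=\|w\|^2=\beta^2\tilde q+\tau^2$. Then $w=A(J\psi+K\tilde w)$, which gives (6), (7b) and (7c). Integration by parts gives
$$\mathbb E[rg_2]=\tau\,\mathbb E\,\partial_Gr,\qquad \mathbb E[r\tilde G]/\tilde q=\mathbb E\,\partial_{\tilde G}r+\beta\,\mathbb E\,\partial_Gr.$$
With these, the last two identities of (14) and $\mathbb Er=0$ become (7a).

*Uniqueness.* Read backwards, the same computation shows that any solution with $D>0$ gives a minimizer of (12), with multiplier $D\tau$. By strict convexity of $\ell$, all minimizers have the same $h$, and hence the same $r$. By Section 4, all solutions have the same $\beta$ and $\tau$. Then (14) determines $D$ and $K$.

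### 6. The interpolating regime

For any $\psi$ given by (6), write
$$\psi=\psi_\parallel+j\tau g_2+\psi_\circ,\qquad \psi_\parallel=\mathbb E[\psi\mid s,\tilde G],\qquad w_\parallel=A(J\psi_\parallel+K\tilde w).$$
The three terms of $\psi$ are orthogonal. With $f=\mathbb E[h\mid s,\tilde G]$, equation (6) gives
$$\psi_\parallel=(f-ms-b-\beta\tilde G)/\gamma-K\tilde\varphi.$$
For given $f$ and $j$, the first two equations of (7a) together with (7b) are linear in $(m,b,\beta,K)$:
$$\begin{aligned}&\mathbb E\psi_\parallel=0, &&K=\mathbb E[\psi_\parallel\tilde G]/\tilde q-\beta j,\\ &m=\eta\big(a\,\mathbb E[s\psi_\parallel]+K\tilde m\big),\qquad &&\beta\tilde q=\eta\big(\tilde m\,\mathbb E[s\psi_\parallel]+\mathbb E[\psi_\parallel\tilde\varphi]/\alpha+K\tilde q\big).\end{aligned}\tag{15}$$
They imply $J^*w_\parallel+\beta\tilde G+b=f$. Given (15), equation (7c) is equivalent to $\tau^2=\|w-\beta\tilde w\|^2$, that is,
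$$(1-\gamma j^2)\,\tau^2=\|w_\parallel-\beta\tilde w\|^2+\gamma\|\psi_\circ\|^2. \tag{16}$$

For $j=-1/\gamma$, system (15) is nonsingular. Indeed, $\beta$ cancels from the second equation, which determines $K$ with coefficient $1+\mathbb E\tilde\varphi'>0$. The first equation expresses $b$ in terms of $m$. The third then determines $m$ with coefficient $1+\alpha a\,\mathrm{Var}(s)$. The fourth determines $\beta$ with coefficient $\tilde q(1+\mathbb E\tilde\varphi')$.

If $D=0$, then $\kappa=0$, $f=\bar t$, $j=-1/\gamma$ and $\psi_\circ=0$. The right side of (16) is positive. Otherwise, restricting to $\{A=0\}$ would give $\beta=0$ and $w_\parallel=0$, and $\bar t$ would be constant. Since $1-\gamma j^2=1-1/\gamma$, there is exactly one solution with $D=0$ when $\gamma>1$, and none when $\gamma<1$.

Finally, if $\kappa=0$ and $D>0$, then (7a) gives
$$1=-j=\mathbb E\frac{\sigma'(h)}{D+\gamma\sigma'(h)}<\frac1\gamma.$$
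So no such solution exists when $\gamma>1$. This completes the proof of Theorem 1. ∎

## Appendix B: On the optimally tuned student

We prove Theorem 2. Fix the isometries and let $\varepsilon\to0$. Then $X=X_0+\varepsilon\xi^*$, where $X_0w=s\langle u,w\rangle+g(w)$. All error terms for random variables are in $L^2$.

### 1. The leading fluctuation

Define
$$\theta_0=(2Au,L),\qquad h_0=2X_0Au+L,\qquad t_0=2X_0u+L.$$
By Bayes' rule, $\sigma(h_0)=\mathbb E[y\mid h_0]$ and $\sigma(t_0)=\mathbb E[y\mid h_0,t_0]$. Put $H_S=\mathbb E\sigma'(h_0)=\mathcal M_S/4$ and $H_T=\mathbb E\sigma'(t_0)=\mathcal M_T/4$. The residuals $e_S=y-\sigma(h_0)$ and $e_T=y-\sigma(t_0)$ are centered and satisfy
$$\mathbb Ee_S^2=H_S,\qquad \mathbb Ee_T^2=\mathbb E[e_Se_T]=H_T,\qquad \mathbb E[se_S]=2H_S,\qquad \mathbb E[se_T]=2H_T. \tag{17}$$

If $\zeta$ is orthogonal to $u$ and $Au$, then $g(\zeta)$ is independent of $(s,h_0,t_0)$. Together with the two conditional expectations above, this gives $AX_0^*e_S=AX_0^*e_T=0$. It also gives, for bounded $f=f(s,h_0,t_0)$,
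$$\mathbb E[f\,g(\zeta)]=0,\qquad X_0^*[f\,g(\zeta)]=(\mathbb Ef)\,\zeta. \tag{18}$$

For the calibrated teachers, $t=t_0+\varepsilon g(n_1)+O(\varepsilon^2)$. Here $n_1=2\xi(s)$ for the Hebbian teacher and $n_1=2n$ for the proxy. Define
$$r_0=e_S-\chi e_T,\qquad w_1=A\big(\xi(r_0)+\chi H_Tn_1\big)/H_S.$$
For the ridge teacher, define $r_0$ and $w_1$ with $\chi=0$. Both $n_1$ and $w_1$ are orthogonal to $u$ and $Au$. By (17), the quantity $H_S^2\|w_1\|^2/\eta$ equals
$$\begin{cases}H_S&\text{(ridge)},\\ H_S-2\chi H_T(1-4H_S)+\chi^2H_T(1-4H_T)&\text{(Hebbian)},\\ H_S-2\chi H_T+\chi^2H_T(1+4H_T)&\text{(proxy)}.\end{cases}$$
In all three cases, $\|w_1\|^2=4\eta V(\chi)$.

Let $w_\perp=w-mAu/(\eta a)$. For $m>0$, the alignment is
$$R=m/\sqrt q=R_0\,\big(1+\eta a\|w_\perp\|^2/m^2\big)^{-1/2}.$$
So if $\theta\to\theta_0$, then $m\to2\eta a$ and
$$\frac{\mathcal E_*(R)-\mathcal E_\infty}{\mathcal E_{\rm BO}(\alpha)-\mathcal E_\infty}=(1+o(1))\,\frac{\|w_\perp\|^2}{4\eta\varepsilon^2}. \tag{19}$$

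### 2. Upper bound

Take $\kappa=\varepsilon^2$. Consider first the Hebbian or proxy teacher. At the trial point $\theta_0+\varepsilon(w_1,0)$, we have $h=h_0+\varepsilon g(w_1)+O(\varepsilon^2)$, because $\xi^*(Au)=0$. Since $\sigma''$ is bounded,
$$r=r_0+\varepsilon\big[\chi\sigma'(t_0)g(n_1)-\sigma'(h_0)g(w_1)\big]+O(\varepsilon^2).$$
By (18), $\mathbb Er=O(\varepsilon^2)$ and
$$AX^*r=\varepsilon A\big[\xi(r_0)+\chi H_Tn_1-H_Sw_1\big]+O(\varepsilon^2)=O(\varepsilon^2).$$
So $\nabla F=O(\varepsilon^2)$ at the trial point. For the ridge teacher, take $\tilde\kappa=\varepsilon^4$. By (8), the gradient differs from that for $\chi=0$ by $O(\varepsilon^2)$, so the same conclusion holds.

Lemmas 2 and 3(a) now give $\theta=\theta_0+\varepsilon(w_1,0)+O(\varepsilon^2)$, uniformly in $\chi$. In particular, $b/\sqrt q=L/(2R)+O(\varepsilon^2)$, so the test error is $\mathcal E_*(R)+O(\varepsilon^4)$. Equation (19) gives the upper bound.

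### 3. Lower bound

Take any sequence of hyperparameters whose test error is $\mathcal E_\infty+O(\varepsilon^2)$. Pass to a subsequence on which $\chi$ converges, and define $r_0,w_1$ using its limit.

*Step 1: $\theta\to\theta_0$.* On $[-R_0,R_0]\times[-\infty,\infty]$, the function $\mathcal E$ has its unique minimum at $(R_0,L/(2R_0))$. Hence $\theta=c_\varepsilon(\theta_0+o(1))$ for some scalars $c_\varepsilon>0$. The bias equation gives $\mathbb E\sigma(h)=\mathbb Ep\to\rho$. So every limit point $c\in[0,\infty]$ of $c_\varepsilon$ satisfies $\mathbb E\sigma(ch_0)=\rho$, where $\sigma(\infty\cdot x)=\mathbf 1\{x>0\}$.

The density $\pi$ of $h_0$ is proportional to $\cosh(x/2)\exp(-(x-L)^2/(8\eta a))$. Thus $\pi(x)-\pi(-x)$ has the sign of $L\neq0$ for all $x>0$. It follows that
$$\mathbb E\sigma(ch_0)-\tfrac12=\int_0^\infty\big(\sigma(cx)-\tfrac12\big)\big(\pi(x)-\pi(-x)\big)\,dx$$
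is strictly monotone in $c\in[0,\infty]$. Since $\mathbb E\sigma(h_0)=\rho$, we get $c=1$. The test error is at least $\mathcal E_*(R)$, so (19) also gives $\|w_\perp\|=O(\varepsilon)$.

*Step 2: the penalties vanish.* For the Hebbian and proxy teachers, $\kappa w=AX^*r\to AX_0^*r_0=0$, so $\kappa\to0$. For the ridge teacher, (8) gives
$$\kappa w+\chi\tilde\kappa A\tilde w=AX^*(y-\sigma(h))\to0. \tag{20}$$
Pairing with $u$ yields $\kappa m+\eta\chi\tilde\kappa\tilde m\to0$. Here $\tilde m=a\,\mathbb E|y-\sigma(t)|/\tilde D>0$, so both $\kappa\to0$ and $\chi\tilde\kappa\tilde m\to0$.

Since $\tilde\varphi'<0$, (5) gives $\tilde D\ge\tilde\kappa$. Using $|y-\sigma(t)|\le1$,
$$\|\chi\tilde\kappa\tilde\varphi\|^2\le\frac{\chi^2\tilde\kappa^2\,\mathbb E|y-\sigma(t)|}{\tilde D^2}\le\frac{\chi\tilde\kappa\tilde m}{a}\to0.$$
By (5), the component of $\tilde w$ orthogonal to $u$ has norm $\varepsilon\|\tilde\varphi\|$. Therefore $\chi\tilde\kappa\langle\tilde w,w_1\rangle=o(\varepsilon)$.

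*Step 3: the fluctuation remains.* For the Hebbian and proxy teachers, pair $\kappa w=AX^*r$ with $w_1$:
$$o(\varepsilon)=\mathbb E[r\,g(w_1)]+\varepsilon\langle\xi(r_0),w_1\rangle.$$
We have $\mathbb E[y\,g(w_1)]=0$. By (18), $\mathbb E[\sigma(t)g(w_1)]=\varepsilon H_T\langle n_1,w_1\rangle+O(\varepsilon^2)$. Next, $h=X_0w+b+O(\varepsilon^2)$, because $\xi^*w=\xi^*w_\perp=O(\varepsilon)$. Integration by parts and Step 1 then give
$$\mathbb E[\sigma(h)g(w_1)]=H_S\langle w_\perp,w_1\rangle+o(\varepsilon).$$
Combining these identities,
$$\langle w_\perp,w_1\rangle=\varepsilon\|w_1\|^2+o(\varepsilon).$$
For the ridge teacher, pairing (20) with $w_1$ and using Step 2 gives the same identity.

Hence $\|w_\perp\|\ge\varepsilon\|w_1\|+o(\varepsilon)$, and (19) gives the lower bound. The sequence of values of $\chi$ was arbitrary, so the convergence is uniform. ∎

## Appendix C: On the interpolation peak

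We prove Theorem 3. For fixed isometries, $X$ is norm-continuous in $\alpha$. By Lemma 2, so is the ridge teacher. Hence $\tilde m$, $\tilde q$, $\tilde b$ and $\tilde D=a\,\mathbb E|y-\sigma(t)|/\tilde m$ are continuous in $\alpha$. For the other teachers, continuity is explicit. All constants below are therefore uniform for $\alpha$ near $\eta$, and system (15) has a bounded inverse for $(\alpha,j)$ near $(\eta,-1)$.

Solve (15) at $\alpha=\eta$, $j=-1$ and $f=\bar t$. This defines $m_*$, $b_*$ and $T_*=\|w_\parallel-\beta\tilde w\|$. As in Appendix A.6, $T_*>0$.

For $\alpha\ne\eta$, put $\delta=1-\gamma j^2$ and $T=\tau\sqrt\delta$. We have $j=-1/\gamma$ below the threshold and $j=-1$ above it. In both cases $\delta\sim|\alpha-\eta|/\eta$.

It suffices to show that $T\to T_*$ and that $(m,b,\beta)$ converges to its value at the threshold. Indeed, $q=\beta^2\tilde q+T^2/\delta$, and as $q\to\infty$ the test error is
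$$\frac12-\frac{m+(2\rho-1)b}{\sqrt{2\pi q}}+O(q^{-3/2}).$$

For $\alpha<\eta$ we have $f=\bar t$ and $\psi_\circ=0$, so the claim follows from (15) and (16). Now let $\alpha>\eta$, so that $\delta=1-\gamma$, and put $d=h-\bar t$.

*Step 1: the loss is nearly minimal.* Solve (15) with $f=\bar t$ and $j=-1$, and call the resulting quantities $w'_\parallel,\beta',b'$. Put
$$\tau'=\|w'_\parallel-\beta'\tilde w\|/\sqrt\delta,\qquad w'=w'_\parallel-\varepsilon\tau'A\xi(g_2).$$
The point $(w',\tau',b')$ is feasible for (12), and its logit is $\bar t+\tau'\delta g_2$. Its loss exceeds $\mathbb E\,\ell(p,\bar t)$ by at most $\tau'^2\delta^2/8\le C\delta$. The minimizer satisfies the same bound. Since $\sigma'(\bar t+x)\ge\sigma'(\bar t)e^{-|x|}$, we obtain
$$\mathbb E\big[\sigma'(\bar t)\min(d^2,|d|)\big]\le C\delta. \tag{21}$$
In particular, $d\to0$ in probability.

*Step 2: moment bounds.* By (13), $\sqrt q+|m|+|\beta|\le C\tau$. The variable $\varphi=\psi+K\tilde\varphi$ satisfies $\gamma\varphi=\varepsilon\xi^*w$, so $\|\varphi\|\le C\tau$. The second equation of (15) reads
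$$K(1+\mathbb E\tilde\varphi')=\mathbb E[\varphi\tilde G]/\tilde q+\beta,$$
so $|K|\le C\tau$. Since $\|h-b\|\le C\tau$ and $d\to0$ in probability, we also have $|b|\le C(1+\tau)$.

By (6), $h$ lies between $\bar t$ and $ms+b+G+\gamma K\tilde\varphi$. It follows that $\|d\|_{10}\le C(1+\tau)$. Moreover, all moments of $1/\sigma'(\bar t)$ are bounded, because $\bar t$ is Lipschitz in $\tilde G$.

*Step 3: convergence.* By Hölder's inequality and (21),
$$\mathbb E\big[d^2\mathbf 1_{|d|>1}\big]\le\Big(\mathbb E\big[\sigma'(\bar t)|d|\mathbf 1_{|d|>1}\big]\Big)^{3/4}\Big(\mathbb E\big[|d|^5\sigma'(\bar t)^{-3}\big]\Big)^{1/4}\le C\delta^{3/4}(1+\tau)^{5/4}.$$
The right side is at most $C\delta^{1/8}(1+T)^{5/4}$. The contribution of $\{|d|\le1\}$ tends to zero by Step 1. Hence $\|d\|=o(1+T)$.

Both $f-\bar t$ and $\gamma\psi_\circ$ are orthogonal projections of $d$, so both are $o(1+T)$. System (15) then gives $\|w_\parallel-\beta\tilde w\|=T_*+o(1+T)$, and (16) gives $T=T_*+o(1+T)$. Therefore $T\to T_*$ and $\|d\|\to0$. A last application of (15) gives the convergence of $(m,b,\beta)$. ∎
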